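# Sharp Limits on Small-Amplitude Ratcheting in Geometric Locomotion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a crawler's contacts slide more easily forward than backward, a small gait can move it by a distance proportional to the gait's amplitude. Linear drag would give at most the square of that amplitude. Hatton, Salaman, and Revzen recently described this ratcheting effect through sub-Finslerian motility maps. Each of their examples moves along one axis, which leaves open how many directions can have linear scaling at once, and at what cost.

In this paper, we answer these questions for small gaits about a fixed shape, and for contacts with one viscous coefficient in each sliding direction. Linear scaling in all $n$ position dimensions requires at least two motors and at least $n+1$ ratchets, arranged in force closure. Conversely, if symmetric drag also resists every rigid motion, then two suitably geared motors suffice for *every* force-closed arrangement, whatever the dimension and the friction coefficients. Without symmetric drag, the least number of ratchets is $n+2$ if their backward-to-forward drag ratios can be chosen freely, and $n+3$ if the ratios are equal. Finally, if no ratio exceeds $\rho$, the efficiencies in opposite directions sum to at most $(1-\rho^{-1/2})^2$. Half of this value is the sharp limit for the worst direction when the numbers of motors and contacts are unrestricted.

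## 1 Introduction

Geometric models of locomotion relate the size and form of a gait to the displacement it produces. Under linear drag, small gaits are ineffective: a gait of length $L$ moves the system by $O(L^2)$. With two motors, Lie brackets supply at most one direction at second order and two more at third order. Some component of the displacement is therefore $O(L^3)$ for a planar system and $O(L^4)$ for a spatial one (Montgomery 2002).

Hatton, Salaman, and Revzen (2025) showed that asymmetric friction adds a displacement of order $L$, and estimated it using a *nonreciprocal curvature*. The strongest improvement one could ask for is a system that makes every small displacement, including reversing, sidestepping, and turning, with a gait of proportional length. We call such a system *fully mobile*.

In this paper, we determine what full mobility requires for systems built from the piecewise-linear drag laws of their sliding blocks. There are four main results:

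1. **A lower bound.** A fully mobile system needs two motors, and its ratchets must satisfy the force closure condition from the theory of grasping. It thus needs four ratchets in the plane and seven in space.
2. **A matching construction.** When symmetric drag resists every rigid motion, every force-closed arrangement has a two-motor drive that makes it fully mobile.
3. **A criterion for equal ratios.** When the ratchets share one drag ratio, we characterize the contact arrangements that some drive makes fully mobile, with no assumption on the symmetric drag. We also find the least number of ratchets when symmetric drag is absent.
4. **A sharp cost.** At small amplitude, opposite directions of travel share a fixed efficiency budget.

We illustrate the results with a planar crawler that has four identical feet and two motors. Its nonreciprocal curvature has no translational component, yet triangular gaits translate it at order $L$, and reversing these gaits reverses the translation.

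### Related work

Our model and the linear scaling law come from Hatton et al. (2025). Gidoni, Noselli, and DeSimone (2014) had earlier computed displacements of one-dimensional crawlers under direction-dependent viscous drag. Under dry friction, crawlers with two shape variables can move against the grain (see Gidoni 2018), so our lower bound does not carry over to that law.

The counts four and seven for force closure go back to Reuleaux and Somov; see Mishra et al. (1987) and Markenscoff et al. (1990). Positive spanning is also a classical controllability condition (Petrov 1968; Goodwine and Burdick 1996), and Lemma 1 is a version of Petrov's argument. In those settings the one-sided inputs can be selected independently. Here they are coupled by force balance, and all of them must be excited through two motors.

Our equal-ratio criterion leads to positively 2-spanning sets, whose correspondence with convex polytopes is known (Marcus 1981; Wotzlaw and Ziegler 2009). We use this correspondence to place the contacts.

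Alben (2019, 2021) bounded the efficiency of sliding locomotion by that of towing in the direction of least friction, and showed that this bound is sharp for Coulomb friction. The expression $(1-\rho^{-1/2})^2$ appears in Lighthill's (1975) optimum for a flagellum, with $\rho$ measuring anisotropy. We are not aware of an earlier sum rule for opposite directions of travel.

## 2 A Review of Sub-Finslerian Locomotion

### 2.1 Kinematics and local physics

The system has a position $g$ in a Lie group $G$ of dimension $n\ge1$ and a body velocity $\xi=g^{-1}\dot g\in\mathfrak g$. Its shape $\alpha\in\mathbb R^d$ is set by $d$ motors. It touches the environment through $m$ scalar contacts, whose slip velocities are

$$
s=W\xi+B\dot\alpha .
$$

The $i$th row $w_i$ of $W$ is the *wrench* of contact $i$, and $B$ is the *drive*. Contact $i$ experiences a drag force $-f_i$, where

$$
f_i=\begin{cases}c_i^+s_i,&s_i\ge0,\\ c_i^-s_i,&s_i<0,\end{cases}
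\qquad 0<c_i^+\le c_i^- .
$$

The data $W,B,c^\pm$ may be Lipschitz functions of the shape. Unless a shape is indicated, we evaluate them at the reference shape $\alpha=0$, where we assume that $W$ has rank $n$.

A contact is a *ratchet* if its *ratio* $c_i^-/c_i^+$ exceeds one, and a *damper* otherwise. We call $(W,c^\pm)$ an *arrangement*, and treat its drive as a design choice. Physically, a drive is obtained by mounting the contacts on sliders geared to the motors.

**Example 1.** In Hatton et al. (2025), a block with asymmetric friction on a line is one ratchet. Their planar block, whose metric joins two half-ellipses, is a longitudinal ratchet together with a lateral damper. We call this pair a *foot*. Any Riemannian drag term is a sum of dampers. Their trilateral friction law lies outside our class. □

### 2.2 Power-minimizing constraints

As in the two-block example of Hatton et al., the powers of the contacts add, giving $P(\xi,\dot\alpha)=\sum_i f_is_i$. The motility map $\xi=A(\alpha,\dot\alpha)$ minimizes this strictly convex function of $\xi$. Equivalently, it solves the force balance

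$$
W^Tf=0. \tag{1}
$$

We write $A(v)=A(0,v)$. We also use the sets

$$
\mathcal S=\ker W^T,\qquad
\mathcal E=\{s:f(s)\in\mathcal S\},\qquad
\mathcal T=\operatorname{im}\,[\,W\;\;B\,],
$$

which contain the balanced forces, the balanced slips, and the slips permitted by the drive. Only $\mathcal T$ depends on the drive. Every subspace of dimension $n+d$ containing $\operatorname{im}W$ is $\mathcal T$ for some $d$-motor drive.

### 2.3 Gaits

A gait $\phi$ is a piecewise continuously differentiable loop of shapes, with unit period, that starts and ends at $0$. Its length is $L=\oint|\dot\alpha|\,dt$, its net displacement is $g_\phi$, and its *drift* is

$$
\Delta_\phi=\oint A(\dot\alpha)\,dt .
$$

The drift is the part of the displacement that is linear in amplitude:

$$
\log g_\phi=\Delta_\phi+O(L^2). \tag{2}
$$

**Definition 1.** A system is *fully mobile* if there is a constant $C$ such that, for every sufficiently small $\delta\in\mathfrak g$, some gait of length at most $C|\delta|$ has $g_\phi=\exp\delta$.

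A set *positively spans* a vector space if its nonnegative combinations fill that space.

**Lemma 1.** *The following are equivalent:*

- *(a) The system is fully mobile.*
- *(b) Every element of $\mathfrak g$ is the drift of a gait.*
- *(c) The vectors $(A(v),v)$ positively span $\mathfrak g\times\mathbb R^d$.*
- *(d) The set $\mathcal E\cap\mathcal T$ positively spans $\mathcal T$.*

*If they fail, there is a nonzero covector $\zeta$ such that $\zeta\log g_\phi\le CL^2$ for all short gaits.*

Equation (2) and Lemma 1 are proved in Appendix A.

## 3 Fully Mobile Systems

### 3.1 From grasping to ratcheting

The ratchets are in *force closure* if their wrenches positively span $\mathfrak g^*$. Equivalently, every nonzero body velocity $\xi$ slides some ratchet forward, meaning that $w_i\xi>0$.

**Theorem 1.** *A fully mobile system has at least two motors and at least $n+2$ contacts. Its ratchets are in force closure, so there are at least $n+1$ of them.*

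*Proof.* Write $f_i=\bar c_is_i-\tilde c_i|s_i|$, where $\bar c_i=(c_i^-+c_i^+)/2$ and $\tilde c_i=(c_i^--c_i^+)/2$. Along a gait, with the data held at the reference shape, $\oint s\,dt=W\Delta_\phi$. Integrating (1) gives

$$
\bar M\Delta_\phi=\sum_{\text{ratchets}}\tilde c_i\,w_i^T\oint|s_i|\,dt,
\qquad
\bar M=\sum_i\bar c_i\,w_i^Tw_i\succ0. \tag{3}
$$

The right side is a nonnegative combination of ratchet wrenches, so Lemma 1(b) implies force closure.

Each coset of $\operatorname{im}W$ contains exactly one balanced slip. If $\dim\mathcal T=n$, then $\mathcal E\cap\mathcal T=\{0\}$. If $\dim\mathcal T=n+1$, it consists of two rays. Neither set positively spans $\mathcal T$. Hence $\dim\mathcal T\ge n+2$, which gives $d\ge2$ and $m\ge n+2$. ∎

Without force closure, even higher-order motions may be lost. Suppose that some $\xi_*$ slides every ratchet forward, and that every nonzero shape velocity makes some ratchet slip. Compactness of the unit sphere, together with (2) and (3), gives $\xi_*^T\bar M\log g_\phi\ge cL$ for all short gaits, with $c>0$. Short gaits then miss a whole half-space of displacements, whatever the Lie brackets of the system may be.

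**Example 2.** A planar three-link snake with one ratchet along each link has only three ratchets. It is not fully mobile about any shape, for any friction coefficients. □

### 3.2 Two-motor drives

Equation (3) suggests using one motor per ratchet to set each integral $\oint|s_i|\,dt$ separately. Two motors turn out to be enough.

**Theorem 2.** *Suppose that the damper wrenches span $\mathfrak g^*$ and the ratchets are in force closure. Then, for any friction coefficients, there is a two-motor drive that makes the system fully mobile. This drive moves only the ratchets.*

The proof, in Appendix B, starts from a *neutral stroke*, which pushes all the ratchets forward and pulls them back with no drift. The second motor makes the ratchets reverse one at a time, which produces a full-dimensional cone of drifts. A small change in the neutral stroke then supplies a drift opposite to an interior direction of that cone.

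**Example 3.** Consider planar feet whose ratchets are in force closure and whose lateral lines are neither all concurrent nor all parallel. Theorem 2 applies to any such crawler. It also applies to $N$ such crawlers together, with $G=SE(2)^N$. If their gearings are suitably chosen, two shared motor signals can give them independent small displacements, using gaits of proportional length. □

**Example 4.** Two crossed bars give an explicit minimal system. The first carries feet at $(\alpha_1,-1)$ and $(\alpha_1,1)$, facing $+x$ and $-x$. The second carries feet at $(-1,\alpha_2)$ and $(1,\alpha_2)$, facing $+y$ and $-y$. Every foot has forward, backward, and lateral coefficients $1$, $4$, and $2$.

With $\xi=(u_x,u_y,\omega)$ and $\dot\alpha=v$, the ratchet slips are

$$
s_{1,2}=\pm(u_x+v_1)+\omega,\qquad s_{3,4}=\pm(u_y+v_2)-\omega .
$$

Force balance reads

$$
f_1-f_2+4u_x=0,\qquad f_3-f_4+4u_y=0,\qquad f_1+f_2=f_3+f_4 .
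$$

For $a,b\in\{-1,1\}$, substitution confirms that

$$
A(a,0)=\tfrac1{27}(-14a,\,0,\,3),\quad
A(0,b)=\tfrac1{27}(0,\,-14b,\,-3),\quad
A(a,b)=\tfrac1{27}(-15a,\,-15b,\,0).
$$

A unit back-and-forth stroke of the first or second motor has drift $(0,0,\pm2/9)$. The triangle with sides $(a,0)$, $(0,b)$, $(-a,-b)$ has drift $(a,b,0)/27$. These six drifts positively span $\mathfrak{se}(2)$, so the crawler is fully mobile. By Theorem 1, no planar crawler achieves this with fewer feet or fewer motors.

The substitution $(u_x,u_y,\omega,v)\mapsto(-u_x,-u_y,\omega,-v)$ preserves the power. The nonreciprocal curvature $\tfrac12(A(v)+A(-v))$ is therefore a pure rotation for every $v$. Integrating this curvature gives the exact drift of centrally symmetric gaits, such as the boxes and ellipses studied by Hatton et al. For the triangles above it gives zero, and so misses their entire drift. That drift changes sign when the gait is reversed. □

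### 3.3 Systems with little or no symmetric drag

Theorem 2 relies on dampers that resist every rigid motion. In a direction that no damper resists, equal-ratio ratchets must work at least in pairs, like two skis.

**Theorem 3.** *Suppose that all ratchets have the same ratio $\rho>1$. Some drive makes the arrangement fully mobile if and only if both of the following hold:*

- *(i) Every nonzero body velocity slides at least one ratchet forward.*
- *(ii) Every nonzero body velocity that slides no damper slides at least two ratchets forward.*

This criterion depends only on the wrenches, and not on $\rho$ or the sizes of the coefficients. It leads to the following exact counts.

**Theorem 4.** *The least number of ratchets in a fully mobile system is as follows.*

| Available contacts | General $G$ | $\mathbb R$ | $SE(2)$ | $SE(3)$ |
|---|---|---|---|---|
| Ratchets and dampers | $n+1$ | 2 | 4 | 7 |
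| Ratchets only, with freely chosen ratios | $n+2$ | 3 | 5 | 8 |
| Ratchets only, with any prescribed common ratio $\rho>1$ | $n+3$ | 4 | 6 | 9 |

*Each minimum is attained with two motors and suitably chosen coefficients. In the three listed groups, it is attained by contacts that exert pure forces along lines.*

**Example 5.** Hatton et al. consider three blocks on a line with the middle ratchet reversed. By Theorem 4, such a system can drift in both directions only if the ratios of its blocks differ. With a common ratio, a fourth block is necessary. □

Although two motors attain every minimum in the table, the phrase "some drive" in Theorem 3 cannot be replaced by any fixed number of motors.

**Proposition 1.** *For every $\rho>1$ and integer $D\ge3$, there are an $n$ and an arrangement on $\mathbb R^n$, consisting only of ratchets of ratio $\rho$, that can be made fully mobile but not with fewer than $D$ motors.*

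These three results are proved in Appendix C.

## 4 The Energetic Cost of Full Mobility

A force-closed system drags some ratchet backward whichever way it travels. To measure the cost, let $E_\phi=\oint P\,dt$, with the data held at the reference shape. The efficiency of a gait is

$$
\eta_\phi=\frac{P(\Delta_\phi,0)}{E_\phi}.
$$

The numerator is the power needed to tow the rigid system at the same mean velocity. Thus $\eta_\phi$ is the small-amplitude limit of Lighthill's efficiency. For $\delta\ne0$, let $\eta(\delta)$ be the supremum of $\eta_\phi$ over gaits with drift $\delta$, or zero if there are none.

**Theorem 5.** *If all ratios are at most $\rho>1$, then for every drive and every $\delta\ne0$,*

$$
\eta(\delta)+\eta(-\delta)\le(1-\rho^{-1/2})^2 .
$$

*Conversely, for every $G$, $\rho>1$, and $\varepsilon>0$, there is a system of ratchets of ratio $\rho$, with one motor per ratchet, such that*

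$$
\eta(\delta)\ge\tfrac12(1-\rho^{-1/2})^2-\varepsilon
\qquad\text{for all }\delta\ne0 .
$$

*If $\sqrt\rho$ is rational, one can take $\varepsilon=0$.*

The proof is in Appendix D.

**Example 6.** The two-block crawler of Hatton et al. has $\rho=4$. With unit forward coefficient and unit shape speed, it advances at speed $3/5$ and dissipates power $16/5$. Its forward efficiency is $9/40$, out of a total budget of $1/4$. For this ratio, the best efficiency that a system can have in all directions at once is exactly $1/8$. □

## 5 Conclusion

The linear scaling identified by Hatton, Salaman, and Revzen can hold in every direction of motion at once. For piecewise-linear viscous contacts, the least hardware that achieves this is two motors and $n+1$ force-closed ratchets, together with symmetric drag. Removing the symmetric drag costs one more ratchet, and requiring equal ratios costs another. Example 4 shows that the motions involved can be invisible to the nonreciprocal curvature.

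These limits concern small gaits about one shape. They do not restrict large gaits that reorient the feet or turn the body around. We have not determined the best worst-direction efficiency with only two motors, or a criterion like Theorem 3 for unequal ratios.

## Appendix A: Drift and Positive Spanning

We use three standard facts in finite dimensions (Davis 1954). A set fails to span positively exactly when some nonzero linear functional is nonpositive on it. A finite set spans positively exactly when it spans linearly and has a linear relation with all coefficients positive. The latter property persists under small perturbations.

*Proof of (2).* The left side of (1) is strongly monotone in $\xi$, uniformly for $\alpha$ near $0$, because $W$ has full rank and the coefficients are positive. Comparing solutions gives

$$
|A(\alpha,v)-A(\alpha',v')|\le C\bigl(|v-v'|+|\alpha-\alpha'|\,|v|\bigr).
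$$

Along a short gait, $\alpha$ and $\log g$ are $O(L)$. Therefore $\frac{d}{dt}\log g=A(\dot\alpha)+O(L|\dot\alpha|)$, and integration gives (2). ∎

*Proof of Lemma 1.* The graph of $A$ is the full preimage of $\mathcal E\cap\mathcal T$ under the surjection $[\,W\;B\,]$ onto $\mathcal T$, and it contains the kernel of this map. Thus (c) and (d) are equivalent.

Assume (c). For each element $e$ of a basis of $\mathfrak g$, express $(e,0)$ and $(-e,0)$ as nonnegative combinations of vectors $(A(v),v)$. The terms of these combinations are the sides of polygonal gaits with drifts $\pm e$. Scaling and concatenating them gives gaits $\phi(\delta)$, depending continuously on $\delta$, with drift $\delta$ and length $O(|\delta|)$. This proves (b).

By (2), for small $\delta$ the continuous map

$$
\delta'\mapsto\delta+\delta'-\log g_{\phi(\delta')}
$$

sends the closed ball of radius $2|\delta|$ into itself. Brouwer's theorem gives a fixed point, which proves (a).

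If (c) fails, there is a nonzero pair of covectors $(\zeta,\ell)$ with $\zeta A(v)+\ell v\le0$ for all $v$. Necessarily $\zeta\ne0$. Integration gives $\zeta\Delta_\phi\le0$, so (b) fails and $\zeta\log g_\phi\le CL^2$. When $\zeta\delta>0$, reaching $\exp(\varepsilon\delta)$ then requires length of order at least $\sqrt\varepsilon$. Hence (a) fails. ∎

## Appendix B: Construction of the Two-Motor Drive

We prove Theorem 2. Let $R$ be the $k\times n$ matrix of ratchet wrenches, and let $C^\pm$ be the diagonal matrices of their coefficients. Put $M_0=\sum_{\text{dampers}}c_i^+w_i^Tw_i\succ0$.

If the ratchets are driven at velocities $u\in\mathbb R^k$ relative to the body, the body velocity $\Xi(u)$ and ratchet slips $s(u)$ satisfy

$$
M_0\Xi+R^Tf(s)=0,\qquad s=R\,\Xi+u . \tag{4}
$$

Both are continuous and positively homogeneous in $u$. A two-motor drive has the form $u=v_1u_0+v_2u_1$.

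### B.1 A neutral stroke and its perturbations

**Lemma 2.** *There is a $u_0$ for which all entries of $s(u_0)$ are positive and all entries of $s(-u_0)$ are negative. Moreover, for every $\delta\in\mathfrak g$ and small $\varepsilon>0$, there is a $u_\varepsilon$ with*

$$
\Xi(u_\varepsilon)+\Xi(-u_\varepsilon)=-\varepsilon\delta,
$$

*and $u_\varepsilon\to u_0$ as $\varepsilon\to0$.*

*Proof.* Force closure gives a positive vector $s_0$ with $R^T(C^--C^+)s_0=0$. It also makes $R^T$ surjective, so we can choose $q$ with

$$
R^T(C^--C^+)q=-(M_0+R^TC^-R)\delta .
$$

For $\varepsilon\ge0$, define

$$
\begin{aligned}
s^+&=s_0+\varepsilon q, & \xi^+&=-M_0^{-1}R^TC^+s^+, & u_\varepsilon&=s^+-R\xi^+,\\
s^-&=-s^+-\varepsilon R\delta, & \xi^-&=-\xi^+-\varepsilon\delta .
\end{aligned}
$$

The vector $u_0$ does not depend on $\delta$. For small $\varepsilon$, we have $s^+>0$ and $s^-<0$ entrywise. The pair $(\xi^+,s^+)$ solves (4) for $u_\varepsilon$. Also $s^-=R\xi^--u_\varepsilon$, and

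$$
M_0\xi^-+R^TC^-s^-=-R^T(C^--C^+)s^+-\varepsilon(M_0+R^TC^-R)\delta=0 .
$$

Thus $(\xi^-,s^-)$ solves (4) for $-u_\varepsilon$. ∎

### B.2 Reversing the ratchets one at a time

**Lemma 3.** *There is a $u_1$ such that the vectors $(\Xi(v_1u_0+v_2u_1),v)$ linearly span $\mathfrak g\times\mathbb R^2$.*

*Proof.* By (4), $u=s+RM_0^{-1}R^Tf(s)$, which is linear on each orthant of slips. The inputs at which some slip vanishes therefore lie in finitely many proper subspaces $H$. Those at which two slips vanish lie in finitely many subspaces $Z$ of dimension at most $k-2$.

Choose $u_1$ outside every $H$ and every $Z+\mathbb Ru_0$. Along the line $u(t)=tu_0+u_1$, slips vanish at only finitely many times, and never two at once. All slips are negative as $t\to-\infty$ and positive as $t\to+\infty$, so every ratchet reverses at least once.

Suppose that the stated vectors do not span. Then $\zeta\,\Xi(u(t))$ is affine in $t$ for some covector $\zeta\ne0$.

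On an interval between reversals, let $C$ be the matrix of active coefficients, and put $M=M_0+R^TCR$. There, $\Xi=-M^{-1}R^TCu$ is affine in $t$. Let primes denote the next interval, after ratchet $i$ reverses. For some $\gamma\ne0$, differentiating (4) on both intervals gives

$$
M'=M+\gamma\,w_i^Tw_i,\qquad
M(\dot\Xi'-\dot\Xi)=-\gamma\,\dot s_i'\,w_i^T .
$$

Here $\dot s_i'\ne0$, because $s_i$ is affine on the new interval, vanishes at its start, and is not identically zero.

Set $y=M^{-1}\zeta^T$. Since $\zeta\dot\Xi'=\zeta\dot\Xi$, the second equation gives $w_iy=0$. The first then gives $M'y=My=\zeta^T$. By induction, $y$ is the same on every interval, and $w_iy=0$ for every ratchet. Force closure implies $y=0$, contradicting $\zeta\ne0$. ∎

### B.3 Closing the cone

Choose $n+2$ shape velocities whose vectors in Lemma 3 form a basis. Add one more so that the shape velocities sum to zero. The corresponding $n+3$ vectors sum to $(\delta,0)$ for some $\delta$. This sum lies in the interior of the cone they generate, and it remains in the interior when the generators are slightly perturbed.

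Apply Lemma 2 to this $\delta$, and replace $u_0$ by $u_\varepsilon$ for a small $\varepsilon>0$. The cone generated by the graph of the new motility map still has $(\delta,0)$ in its interior. It also contains $(-\varepsilon\delta,0)$, obtained from $v=\pm(1,0)$. Hence it has the origin in its interior and is the whole space. Lemma 1(c) proves Theorem 2. ∎

## Appendix C: Equal Ratios and Minimal Arrangements

For a common ratio $\rho$, put

$$
\psi(t)=t/\rho+(1-1/\rho)\,t_+,\qquad t_\pm=\max(\pm t,0).
$$

In the rescaled slip coordinates $c_i^+s_i$, the set $\mathcal E$ becomes $\Psi(\mathcal S)$. Here $\Psi$ applies $\psi$ to each ratchet coordinate and leaves each damper coordinate unchanged.

### C.1 Proof of Theorem 3

Adding motors preserves full mobility. By Lemma 1(d) with $\mathcal T=\mathbb R^m$, a suitable drive therefore exists exactly when $\Psi(\mathcal S)$ positively spans $\mathbb R^m$.

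If $z=W\xi$ vanishes on the dampers and $f\in\mathcal S$, then $z\cdot f=0$, so

$$
z\cdot\Psi(f)=(1-1/\rho)\sum_i z_i(f_i)_+ . \tag{5}
$$

*Necessity.* Condition (i) follows from Theorem 1. If (i) holds and (ii) fails, some such $z$ has exactly one positive entry $z_j$. For $f\in\mathcal S$, we have $z_jf_j=\sum_{i\ne j}|z_i|f_i$, and hence

$$
z_j(f_j)_+\le\sum_{i\ne j}|z_i|(f_i)_+ .
$$

By (5), $\Psi(\mathcal S)$ lies in a half-space.

*Sufficiency.* Suppose that $z\cdot\Psi(f)\le0$ for all $f\in\mathcal S$. We show that $z=0$. Split $z=z'+z''$ into its ratchet and damper parts.

By (i), some $\lambda\in\mathcal S$ is positive on the ratchets and zero on the dampers. Taking $f=\pm\lambda$ gives $z\cdot\lambda=0$. For $h\in\mathcal S$ and small $\varepsilon$, taking $f=\lambda\pm\varepsilon h$ and $f=-\lambda\pm\varepsilon h$ gives

$$
(z'+z'')\cdot h=0,\qquad (z'/\rho+z'')\cdot h=0 .
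$$

Thus $z'$ and $z''$ both lie in $\mathcal S^\perp=\operatorname{im}W$. Since $z''$ vanishes on the ratchets, (i) gives $z''=0$. Equation (5) therefore applies to $z$.

If $z\ne0$, then (i) gives a ratchet $j$ with $z_j>0$. By (ii), the other ratchet wrenches, together with both signs of the damper wrenches, positively span $\mathfrak g^*$. Expressing $w_j$ in terms of them gives an $f\in\mathcal S$ with $f_j=1$ and $f_i\le0$ on every other ratchet. For this $f$, the right side of (5) is positive, a contradiction. ∎

### C.2 Lower bounds and the first two rows of Theorem 4

Theorem 1 gives the first two lower bounds. For the third, choose $\xi\ne0$ annihilated by $n-1$ of the wrenches. Applying Theorem 3(ii) to $\xi$ and $-\xi$ gives four further ratchets, for a total of at least $n+3$.

For the constructions, take $n+1$ or $n+2$ wrenches of which any $n$ are independent. Generic lines have this property in $SE(2)$ and $SE(3)$, because forces along lines span $\mathfrak g^*$. These wrenches have a linear relation with no zero coefficient. Reversing those with negative coefficients puts them in force closure.

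With $n+1$ ratchets, add $n$ independent dampers and apply Theorem 2.

With $n+2$ ratchets, $\mathcal S$ is two-dimensional. Write its elements as $f_i=a_i\cdot x$, where $x\in\mathbb R^2$ and $x=(1,0)$ gives a positive vector $f$. The $a_i$ are pairwise nonparallel, since otherwise some $n$ wrenches would be dependent. On the unit circle, use the measure $d\mu=(2-\cos\theta)\,d\theta$, and set

$$
c_i^+=1,\qquad c_i^-=\frac{\int(a_i\cdot x)_-\,d\mu}{\int(a_i\cdot x)_+\,d\mu}.
$$

We have $c_i^->1$ because $\int a_i\cdot x\,d\mu<0$. By construction, the balanced slips $s(x)$ have integral zero.

If $z\cdot s(x)\le0$ for all $x$, it follows that $z\cdot s(x)$ vanishes identically. Only $s_i$ has a corner across the line $a_i\cdot x=0$, so each $z_i=0$. Thus $\mathcal E$ positively spans $\mathcal T=\mathbb R^{n+2}$, which is the slip space of a two-motor drive.

### C.3 The third row of Theorem 4

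**Placing the contacts.** Let $m=n+3$, and let $\mathcal S$ consist of the values of affine functions at the vertices of a regular $m$-gon, numbered cyclically. Choose the columns of $W$ to be a basis of $\mathcal S^\perp$.

With $\theta=2\pi j/m$, the $j$th wrench in the plane can be taken as $(\cos2\theta,\sin2\theta,\cos3\theta)$. In space, take its force and moment to be

$$
(\cos2\theta,\ \sin2\theta,\ \cos3\theta),\qquad
(\sin4\theta,\ \cos4\theta,\ -2\sin3\theta).
$$

These two vectors are orthogonal and the force is nonzero, so the wrench is a force along a line. For $G=\mathbb R$, take $w_j=(-1)^j$. Normalizing a wrench only rescales its coefficients and drive, and does not change its ratio.

**A positively spanning family.** Choose $e,a,b\in\mathcal S$ with

$$
(e_1,e_m)=(0,0),\qquad (a_1,a_m)=(1,-\rho),\qquad (b_1,b_m)=(-\rho,1),
$$

and with $e_j>0$ for $1<j<m$. These three vectors form a basis of $\mathcal S$.

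The projective map $(a,b)/e$ sends the polygon, less one edge, to an unbounded convex polygon with vertices $(x_j,y_j)=(a_j,b_j)/e_j$, for $1<j<m$. Its unbounded edges have directions $(1,-\rho)$ and $(-\rho,1)$. Its boundary is thus a decreasing concave graph. The edge slopes are $-\sigma$, with $\sigma$ increasing strictly from $1/\rho$ to $\rho$.

Let $\Phi(x)$ have slope $\sqrt{\sigma/\rho}$ over each edge, and let $\Gamma(y)$ have slope $1/\sqrt{\sigma\rho}$ over each edge. Both are convex and piecewise linear, with slopes rising from $1/\rho$ to $1$. Fixing their additive constants, we can write

$$
\Phi(x)=\sum_j\mu_j\psi(x-x_j),\qquad
\Gamma(y)=\sum_j\nu_j\psi(y-y_j),
$$

where $\mu_j,\nu_j>0$ and $\sum\mu_j=\sum\nu_j=1$. The choice of slopes makes $\Phi(x)+\Gamma(y)$ equal to a constant $K$ along the boundary. Consequently,

$$
\sum_j\mu_j\Psi(a-x_je)+\sum_j\nu_j\Psi(b-y_je)=Ke . \tag{6}
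$$

Indeed, coordinate $i$ on the left is $e_i(\Phi(x_i)+\Gamma(y_i))$ for $1<i<m$, and the two sums cancel in coordinates $1$ and $m$.

Let $F$ consist of $\pm e$ and all the vectors $a-x_je$ and $b-y_je$. Then $\Psi(F)$ lies in the hyperplane $H_0=\{u:u_1+u_m=0\}$. Since $\Psi(e)=e$ and $\Psi(-e)=-e/\rho$, equation (6) gives a relation on $\Psi(F)$ with all coefficients positive.

The $m-1$ vectors $e$ and $\Psi(a-x_je)$ are independent. To see this, suppose that $\beta e+\sum_j\beta_j\Psi(a-x_je)=0$. The first coordinate gives $\sum\beta_j=0$. The function $\beta+\sum_j\beta_j\psi(x-x_j)$ then vanishes at every $x_j$ and is constant on both unbounded intervals. It is therefore identically zero, and so are its coefficients.

It follows that $\Psi(F)$ positively spans $H_0$.

**The drive.** Set $c_1^+=c_m^+=1$, set $c_j^+=1/\varepsilon$ for the other contacts, and put $c_j^-=\rho c_j^+$. Take $\mathcal T=\{s:\sum s_j=0\}$. This space contains $\operatorname{im}W$ and has dimension $n+2$, so it comes from two motors. In rescaled coordinates it is

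$$
H_\varepsilon=\Bigl\{u:\ u_1+u_m+\varepsilon\sum_{1<j<m}u_j=0\Bigr\}.
$$

Since $\psi$ has slope at least $1/\rho$, each $f\in F$ has a unique $t$ with $\Psi(f+t\mathbf 1)\in H_\varepsilon$, and $t\to0$ as $\varepsilon\to0$. These vectors are balanced because $\mathbf 1\in\mathcal S$.

Deleting the last coordinate identifies every $H_\varepsilon$ with $\mathbb R^{m-1}$. By stability of positive spanning, the perturbed vectors positively span $H_\varepsilon$ for small $\varepsilon>0$. Lemma 1(d) completes the proof of Theorem 4. ∎

### C.4 Proof of Proposition 1

Take a sequence of finite, centrally symmetric sets $\{p_i\}$ on the unit sphere of $\mathbb R^D$ whose empirical measures converge to the uniform measure. Write $\langle\cdot\rangle$ for the empirical mean. These means converge uniformly over any family of uniformly bounded, uniformly Lipschitz functions.

For each set, let $\mathcal S$ consist of the vectors $f_i=t+v\cdot p_i$. Choose $\operatorname{im}W=\mathcal S^\perp$, $c_i^+=1$, and $c_i^-=\rho$. A nonzero element of $\mathcal S^\perp$ has zero sum, and so has a positive entry. If it had only one, some $p_i$ would be a convex combination of the others. Theorem 3 therefore provides a fully mobile drive.

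Now consider any drive with fewer than $D$ motors. The first moments $\langle s\,p\rangle$ vanish on $\operatorname{im}W$, so for $s\in\mathcal T$ they are all orthogonal to some unit vector $u$.

For the uniform measure and $|v|=1$, the mean of $(\psi(t+v\cdot p)-\psi(t))\,p$ is $\beta v$, with $\beta\ge1/(\rho D)$. Since $\langle p\rangle=0$, every balanced slip $\psi(t+v\cdot p)$ in $\mathcal T$ thus satisfies $|u\cdot v|\le o(1)|v|$, uniformly in $t$ and in the drive.

Define

$$
z_i=\langle(u\cdot p)^2\rangle-(u\cdot p_i)^2 .
$$

By central symmetry, $z\in\mathcal S^\perp\subset\mathcal T$. We claim that, far enough along the sequence, $z\ne0$ and $\langle zf_+\rangle\ge0$ whenever $f\in\mathcal S$ and $\Psi(f)\in\mathcal T$. The first assertion holds because $(u\cdot p)^2$ has positive variance on the sphere. For the second, the case $v=0$ is immediate. Since $\langle zf_+\rangle=\langle z(-f)_+\rangle$, it suffices to consider $|v|=1$, $t\le0$, and $u\cdot v=o(1)$.

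Put $\tau=\sqrt{1-1/(4D)}$. If $t\le-\tau$, only points with $v\cdot p\ge\tau$ contribute. At these points, $z\ge3/(4D)-o(1)>0$.

If $-\tau\le t\le0$, condition on $x=v\cdot p$ in the limiting measure. The mean $\langle zf_+\rangle$ converges uniformly to a fixed positive multiple of

$$
\int_{-1}^1(Dx^2-1)(1-x^2)^{(D-3)/2}(t+x)_+\,dx
=\frac{(1-t^2)^{(D+1)/2}}{D+1},
$$

as two integrations by parts show. This is bounded away from zero on $[-\tau,0]$, which proves the claim.

By (5), $z$ defines a nonzero functional on $\mathcal T$ that is nonnegative on $\mathcal E\cap\mathcal T$. Lemma 1(d) fails. ∎

## Appendix D: The Efficiency Sum Rule

### D.1 Upper bound

Let $r=\sqrt\rho$. A ratchet of ratio less than $\rho$ is the sum of a ratchet of ratio $\rho$, with forward coefficient $(c^--c^+)/(\rho-1)$, and a damper with the same slip. We may therefore assume that every ratchet has coefficients $c_i$ and $\rho c_i$.

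Fix a gait with drift $\delta\ne0$, and put $z=W\delta=\oint s\,dt$. Let $H$ be the set of ratchets with $z_i>0$, and let $E_H$ be the energy they dissipate. Define

$$
p=p(\delta)=\sum_{i\in H}c_iz_i^2,\qquad Q=P(\delta,0)-p\ \ge\ \rho\,p(-\delta).
$$

The contacts outside $H$ dissipate at least $Q$, by Jensen's inequality. They also satisfy

$$
\sum_{i\notin H}z_i\oint f_i\,dt\ge Q,
$$

because dampers are linear, while the remaining ratchets have $z_i\le0$ and $f_i\le\rho c_is_i$.

For each ratchet, checking the two signs of $s_i$ gives the identity

$$
f_i=r\,c_is_i-(r-1)\sqrt{c_if_is_i}.
$$

Force balance and the Cauchy–Schwarz inequality now yield

$$
0=\sum_iz_i\oint f_i\,dt\ \ge\ Q+rp-(r-1)\sqrt{pE_H}.
$$

Since $p+Q>0$, this forces $p>0$, and

$$
E_\phi\ge Q+\frac{(rp+Q)^2}{(r-1)^2p}
=\frac{(p+Q)(\rho p+Q)}{(r-1)^2p}.
$$

Therefore

$$
\eta_\phi\le\frac{(r-1)^2p}{\rho p+Q}
\le(1-1/r)^2\,\frac{p(\delta)}{p(\delta)+p(-\delta)} .
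$$

Adding the bounds for $\delta$ and $-\delta$ proves the sum rule. A direction that is the drift of no gait contributes zero.

### D.2 Attaining the bound

Choose $n$ independent wrenches. For each such $w$, use $N$ ratchets with wrench $w$ and $N$ with wrench $-w$. Give them all coefficients $1$ and $\rho$, and take $B=I$.

Given $\delta$, let $z=|w\delta|$. Let the $N$ ratchets facing against the motion slip steadily at $-z$. Choose $\theta\in(0,1)$ to be a multiple of $1/N$. Give each of the other $N$ ratchets the slip

$$
\frac{2\rho\,z}{(\rho-1)\theta}\quad\text{for a time }\theta,
\qquad
-\frac{(\rho+1)\,z}{(\rho-1)(1-\theta)}\quad\text{for a time }1-\theta,
$$

with their phases staggered by $1/N$.

Each of these ratchets has mean slip $z$, so $\dot\alpha=s-W\delta$ defines a closed gait. At each instant, the forces $f_i$ in either group sum to $-\rho Nz$. The groups have opposite wrenches, so (1) holds and the body velocity is constantly $\delta$.

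The two groups have towing power $(\rho+1)Nz^2$, and they dissipate

$$
Nz^2\left[\rho+\frac{1}{(\rho-1)^2}\left(\frac{4\rho^2}{\theta}+\frac{\rho(\rho+1)^2}{1-\theta}\right)\right].
$$

The ratio of these quantities is independent of $w$ and $\delta$. At $\theta=2r/(r+1)^2$, the bracket equals $2\rho(\rho+1)/(r-1)^2$, giving efficiency $\tfrac12(1-1/r)^2$. This value of $\theta$ is admissible for a suitable $N$ when $r$ is rational, and can be approximated otherwise. This proves Theorem 5. ∎
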